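# Minimax Scalarizations for Sharp Hypervolume Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to approximate a Pareto frontier with $k$ objectives is to maximize $T$ randomly weighted scalarizations. For hypervolume scalarizations, Zhang proved a hypervolume regret bound of $O(T^{-1/(k+1)})$ and a lower bound of $\Omega(T^{-1/(k-1)})$, both with constants depending on $k$. We close this gap and determine the dependence on $k$. Over arbitrary frontiers in $[0,1]^k$, random scalarizations and the best possible choice of $T$ points both have worst-case regret $\Theta(\min\{1,\sqrt k\,T^{-1/(k-1)}\})$, with absolute constants. We also find the exact asymptotics as $k\to\infty$, uniformly in $T$. Weights drawn uniformly from the cube attain the minimax constant, while the usual spherical weights lose a factor $\sqrt{\pi e/6}$ when the regret is small. The analysis also yields a stronger tail bound, a separation from the Chebyshev scalarization for $k\ge3$, and the optimal rate in $T$ for linear bandits with $k\geq4$.

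## 1 Introduction

When several objectives compete, an optimizer should return a set of tradeoffs that represents the Pareto frontier. The frontier is usually infinite and the budget is finite. We study how much of the frontier $T$ points can capture, and whether a simple rule can capture that much.

**Scalarization Method.** A scalarization combines $k$ objectives into one, according to a weight vector. Drawing the weights independently gives single-objective problems that can be solved in parallel [Paria et al., 2019]. Golovin and Zhang [2020] introduced the hypervolume scalarization, whose maximum, averaged over spherical weights, is proportional to the volume dominated by the frontier. Their reduction for general optimizers uses $\widetilde O(\epsilon^{-(k+1)})$ scalarizations to recover this volume within $\epsilon$.

**Hypervolume Regret.** The dominated volume missed by a set of points is its hypervolume regret. Zhang [2024] studied the white-box setting, in which every scalarization is maximized exactly. For objectives bounded above and bounded away from the reference point, the main theorem of that paper gives regret
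$$O\big(T^{-1/(k+1)}+\sqrt{\ln(1/\delta)/T}\big)$$
with probability $1-\delta$. The accompanying lower bound is $\Omega(T^{-1/(k-1)})$. For two objectives these rates are $T^{-1/3}$ and $T^{-1}$. For many objectives the exponents are close, and the hidden dependence on $k$ becomes the main issue. Recent work on learning a good set of prescribed size [Gutowski et al., 2026; Wang et al., 2026] concerns the separate, statistical part of the problem.

**Geometry of Pareto Frontiers.** A grid argument in the style of Papadimitriou and Yannakakis [2000] shows that *some* $T$ points have regret $O(kT^{-1/(k-1)})$. Auger et al. [2009] describe hypervolume-optimal sets for two objectives. Wegel et al. [2026] obtain asymptotic covering numbers for regular frontiers by reducing to coverings by simplices. Our hard instances are shifts, in Gaussian coordinates, of the surface $\sum_i\Phi^{-1}(x_i)=0$, where $\Phi$ is the standard normal distribution function. This surface and these coordinates appear in the work of Elvey Price and Park [2026] on the limit shape of random antichains. Our upper bounds adapt the *wet part* method of Bárány and Larman [1988] from random polytopes to dominated sets.

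### 1.1 Our Contributions

We show that independent random weights are as good, in the worst case, as choosing the best $T$ points with full knowledge of the frontier. We assume no smoothness, convexity, or separation from the reference point. The answer is expressed through the function
$$\Psi(u)=\int_0^u e^{-\pi r^2/4}\,dr ,$$
which is asymptotic to $u$ at zero and tends to $1$ at infinity.

**Sharp Hypervolume Regret.** Our main result identifies the exponent, the order in $k$, and the leading constant for large $k$.

**Theorem 1 (Informal Restatement of Theorems 5 and 6).** *For all $k\ge2$, $T\geq 1$ and every frontier in $[0,1]^k$, the maximizers of $T$ hypervolume scalarizations with spherical weights have expected regret at most $22\sqrt k\,T^{-1/(k-1)}$. For some frontier, every set of $T$ points has regret at least $\frac17\min\{1,\sqrt k\,T^{-1/(k-1)}\}$. As $k\to\infty$, uniformly in $T$, the minimax regret is*
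$$(1+o(1))\,\Psi\Big(\sqrt{k/e}\;T^{-\frac1{k-1}}\Big).$$
*Weights uniform on $[0,1]^k$ attain this value. For spherical weights, the worst-case expected regret is given by the same formula with $\sqrt{\pi k/6}$ in place of $\sqrt{k/e}$.*

**Linear Bandits.** The argument tolerates approximate maximization, so it also applies with noisy feedback.

**Theorem 2 (Informal Restatement of Theorem 9).** *For fixed $k$, Zhang's algorithm ExploreUCB has hypervolume regret $\widetilde O(dT^{-1/2})+O(T^{-1/(k-1)})$ in $d$-dimensional linear bandits.*

In summary, we:

- prove the optimal rate $\sqrt k\,T^{-1/(k-1)}$ for Zhang's original sampling rule, with a confidence term of order $\ln(1/\delta)/T$ for fixed $k$;
- determine the minimax regret up to a factor $1+o(1)$ as $k\to\infty$, and give a weight distribution attaining it;
- show that the Chebyshev scalarization with spherical weights has a strictly worse worst-case rate for every $k\ge3$;
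- match Zhang's linear bandit lower bound for every fixed $k\geq4$.

We do not determine the exact minimax constant at a fixed $k$.

## 2 Problem Setting and Notation

Throughout, $k\ge2$ and $n=k-1$. Vector inequalities are coordinatewise, $[x,y]$ is the box with corners $x\le y$, $\|\cdot\|$ is the Euclidean norm, and $|\cdot|$ is volume.

Let $\mathcal Y\subset\mathbb R^k$ be a nonempty compact set of attainable objective vectors. Its hypervolume with respect to a reference point $z$ is
$$\mathcal{HV}_z(\mathcal Y)=|\{x\ge z: x\le y\text{ for some }y\in\mathcal Y\}|.$$
This equals the hypervolume of its Pareto frontier. The *regret* of $Y\subseteq\mathcal Y$ is $\mathcal{HV}_z(\mathcal Y)-\mathcal{HV}_z(Y)$.

If $y-z\le B\mathbf 1$ on $\mathcal Y$, with $B>0$, the map $y\mapsto(y-z)_+/B$ divides all hypervolumes by $B^k$ and preserves the maximizers of the hypervolume scalarization. Except for linear bandits, we therefore take $z=0$ and $\mathcal Y\subseteq[0,1]^k$. The *minimax regret* is
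$$\mathcal R^\star(k,T)=\sup_{\mathcal Y\subseteq[0,1]^k}\ \min_{y_1,\dots,y_T\in\mathcal Y}\big(\mathcal{HV}_0(\mathcal Y)-\mathcal{HV}_0(\{y_1,\dots,y_T\})\big).$$

From now on, implied constants are absolute unless subscripted. The symbol $o(1)$ denotes a quantity that tends to zero as $k\to\infty$, uniformly in the frontier, in $T$, and in the scale $\epsilon$ introduced below.

### 2.1 Scalarizations and Weight Distributions

For $\lambda>0$, the hypervolume and Chebyshev scalarizations are
$$s^{\rm HV}_\lambda(y)=\min_i\,(y_i/\lambda_i)_+^k,\qquad s^{\rm CS}_\lambda(y)=\min_i\lambda_iy_i .$$
Their maximizers depend only on the direction of $\lambda$. We consider two weight distributions: $\mu_2$ is uniform on the positive part of the unit sphere, and $\mu_\infty$ is uniform on $(0,1]^k$.

For $q\in\{2,\infty\}$, draw $\lambda_1,\dots,\lambda_T$ independently from $\mu_q$ and let $y_t$ maximize $s^{\rm HV}_{\lambda_t}$ over $\mathcal Y$. Let $\mathcal R_q(k,T)$ be the supremum of the expected regret of $\{y_1,\dots,y_T\}$ over all $\mathcal Y$ and all measurable tie-breaking rules. Clearly $\mathcal R^\star\le\mathcal R_q$.

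Let $c_k=\pi^{k/2}/(2^k\Gamma(k/2+1))$, and define the norms $N_2(x)=c_k^{1/k}\|x\|$ and $N_\infty(x)=\|x\|_\infty$. The positive part of each unit ball has volume one. Hence, for every measurable cone $\mathcal C$ in the positive orthant and every $M>0$,
$$\mu_q(\mathcal C)=M^{-k}\,|\mathcal C\cap\{N_q\le M\}|. \tag{1}$$
Put $\Lambda_q=N_q(\mathbf 1)^k$. Then $\Lambda_\infty=1$, and Stirling's inequality gives $\Lambda_2\le(\pi e/2)^{k/2}/\sqrt{\pi k}\le 2.07^n$. Taking $M=N_q(\mathbf 1)$ in (1),
$$\mu_\infty(\mathcal C)=|\mathcal C\cap[0,1]^k|\le\Lambda_q\,\mu_q(\mathcal C). \tag{2}$$
The constants in our bounds are
$$C_\infty=11,\qquad C_2=22,\qquad \kappa_\infty=1,\qquad \kappa_2=\sqrt{\pi e/6}\approx1.193 .$$

## 3 Hypervolume Scalarizations

Zhang's analysis uses uniform convergence over a class of Lipschitz functions. We instead estimate, for each dominated point, the probability that a single scalarization covers it. All proofs are in Appendix B.

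A *down-set* is a nonempty compact $D\subseteq[0,1]^k$ that contains $[0,y]$ whenever it contains $y$. Let $y_D(\lambda)$ be the last point of $D$ on the ray through $\lambda$. If $D=\bigcup_{y\in\mathcal Y}[0,y]$, then
$$y_D(\lambda)=\Big(\max_{y\in\mathcal Y}\min_i y_i/\lambda_i\Big)\lambda,$$
so every maximizer $y$ of $s^{\rm HV}_\lambda$ satisfies $y\ge y_D(\lambda)$. However ties are broken, the regret is at most
$$R_T=\Big|D\setminus\bigcup_{t\le T}[0,y_D(\lambda_t)]\Big|. \tag{3}$$

We say that $\lambda$ *covers* $x$ if $y_D(\lambda)\ge x$, that is, if its ray meets the *cap* $D\cap[x,\mathbf 1]$. Let $p_D(x)$ be the probability of this event under $\mu_q$. A ray only has to cross a face of the cap, which is why the relevant dimension is $n=k-1$.

**Lemma 3 (Covering Probability).** *Let $D$ be a down-set and let $x\in D$ with $x>0$.*

*(a) If $K\subseteq D\cap[x,\mathbf 1]$ is compact and $N_q\le M$ on $K$, then*
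$$p_D(x)\ge M^{-k}(x_1\cdots x_k)^{1/k}\,|K|^{n/k}.$$

*(b) Let $|F_i|$ be the $n$-dimensional volume of $F_i=\{y\in D:y\ge x,\ y_i=x_i\}$. Then $p_D(x)\le N_q(x)^{-k}\max_i|F_i|$.*

The points that are hard to cover form the *wet part*
$$W_q(D,\epsilon)=\{x\in D:p_D(x)<\epsilon^n\}.$$
Our main geometric estimate bounds its volume for every down-set.

**Lemma 4 (Volume of the Wet Part).** *For every down-set $D$ and every $\epsilon>0$:*

*(a) $|W_q(D,\epsilon)|\le C_q\sqrt k\,\epsilon$;*

*(b) $|W_q(D,\epsilon)|\le(1+o(1))\,\Psi\big(\kappa_q\sqrt{k/e}\;\epsilon\big)$.*

For (a), we show that the wet part is thin along every diagonal line in Gaussian coordinates. For (b), we move a random point upward by independent truncated exponential increments. A typical wet point then leaves $D$ with high probability. The total probability of leaving is bounded by a total variation distance that we can estimate sharply.

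**Theorem 5 (Sharp Hypervolume Regret).** *Let $q\in\{2,\infty\}$ and $T\ge1$. For every down-set $D$, the regret bound $R_T$ of (3) satisfies:*

*(a) $\mathbb E R_T\le C_q\sqrt k\,T^{-1/(k-1)}$;*

*(b) $\mathbb E R_T\le(1+o(1))\,\Psi\big(\kappa_q\sqrt{k/e}\;T^{-1/(k-1)}\big)$;*

*(c) for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$R_T\le\max\Big\{64\,C_q\sqrt k\,T^{-\frac1{k-1}},\ \frac{16\Lambda_q\,(2+\ln(1/\delta))}{T}\Big\}.$$

With cube weights, the confidence term in (c) does not depend on $k$. When $k=2$, the theorem also applies to $s^{\rm CS}$, by an observation of Zhang: the direction of $(1/\lambda_1,1/\lambda_2)$ is that of $(\lambda_2,\lambda_1)$.

### 3.1 Lower Bounds and Optimality

We now show that the factor $\sqrt k$ and both constants $\kappa_q$ are necessary. The hard frontiers are hyperplanes in Gaussian coordinates.

**Theorem 6 (Hypervolume Regret Lower Bounds).** *For all $k\ge2$ and $T\ge1$:*

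*(a) $\mathcal R^\star(k,T)\ge\frac17\min\{1,\sqrt k\,T^{-1/(k-1)}\}$;*

*(b) $\mathcal R^\star(k,T)\ge(1-o(1))\,\Psi\big(\sqrt{k/e}\;T^{-1/(k-1)}\big)$;*

*(c) $\mathcal R_2(k,T)\ge(1-o(1))\,\Psi\big(\sqrt{\pi k/6}\;T^{-1/(k-1)}\big)$.*

Combining Theorems 5 and 6 gives the following.

**Corollary 7 (Minimax Regret).** *Each of $\mathcal R^\star,\mathcal R_\infty,\mathcal R_2$ is $\Theta(\min\{1,\sqrt k\,T^{-1/(k-1)}\})$. As $k\to\infty$, uniformly in $T$,*
$$\mathcal R^\star\sim\mathcal R_\infty\sim\Psi\Big(\sqrt{k/e}\;T^{-\frac1{k-1}}\Big),\qquad \mathcal R_2\sim\Psi\Big(\sqrt{\pi k/6}\;T^{-\frac1{k-1}}\Big).$$

The difference between the two constants has a large effect on the budget. To guarantee a fixed regret $r\in(0,1)$, the number of points required is
$$\Big((1+o(1))\sqrt{k/e}\,\big/\,\Psi^{-1}(r)\Big)^{k-1},$$
and cube weights achieve this in expectation. Spherical weights need $(\pi e/6+o(1))^{(k-1)/2}$ times as many points.

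Zhang observed experimentally that the Chebyshev scalarization can do worse than the hypervolume scalarization when $k>2$. We prove that its worst-case rate is indeed worse.

**Theorem 8 (Suboptimality of Chebyshev Scalarizations).** *Fix $k\ge3$. For every sufficiently large $T$, there is a frontier in $[0,1]^k$ on which the maximizers of $s^{\rm CS}_{\lambda_t}$, for $T$ independent weights $\lambda_t\sim\mu_2$, have expected regret*
$$\Omega_k\Big((\ln T)^{\frac{k-2}{k-1}}\;T^{-\frac1{k-1}}\Big).$$

## 4 Multiobjective Stochastic Linear Bandits

Suppose the objective vector of an action $a\in\mathcal A\subset\mathbb R^d$ is $\Theta a$, where $\Theta$ is unknown and observations are noisy. Appendix A recalls the model and the ExploreUCB algorithm. An optimistic action dominates $y_D(\lambda)$ up to the estimation error, so the statistical and geometric errors add.

**Theorem 9 (Hypervolume Regret of ExploreUCB).** *Assume $\Theta a-z\le B\mathbf 1$ for all $a\in\mathcal A$. With probability at least $1-2\delta$, the $T$ actions of ExploreUCB with weights from $\mu_q$ have hypervolume regret*
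$$O\left(B^k\Big(\sqrt k\,T^{-\frac1{k-1}}+\frac{\Lambda_q\ln(e/\delta)}T\Big)+kB^{k-1}\sqrt{\frac{d\,(d\ln T+\ln(k/\delta))}{T}}\right).$$

For fixed $k\ge4$ and fixed $d,B,\delta$, this has order $T^{-1/(k-1)}$. It matches the lower bound that Zhang [2024] proves for linear objectives with $d=k$.

## References

- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- A. Auger, J. Bader, D. Brockhoff, and E. Zitzler. Theory of the hypervolume indicator: optimal $\mu$-distributions and the choice of the reference point. *FOGA*, 2009.
- I. Bárány and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35, 1988.
- A. Elvey Price and M. Park. The limit shape of uniform random antichains in $[0,1]^d$. arXiv:2611.30371, 2026.
- D. Golovin and Q. Zhang. Random hypervolume scalarizations for provable multi-objective black box optimization. *ICML*, 2020.
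- N. Gutowski, F. Chhel, A. Letard, and S. Lamprier. Top-$k$ Pareto bandits: hypervolume regret for multi-objective slate selection. arXiv:2607.26273, 2026.
- Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- L. H. Loomis and H. Whitney. An inequality related to the isoperimetric inequality. *Bull. Amer. Math. Soc.* 55, 1949.
- C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. *FOCS*, 2000.
- B. Paria, K. Kandasamy, and B. Póczos. A flexible framework for multi-objective Bayesian optimization using random scalarizations. *UAI*, 2019.
- H. Wang, J. Branke, and M. Poloczek. MOBO-CAPS: multi-objective Bayesian optimization with cardinality-aware Pareto selection. arXiv:2611.19999, 2026.
- T. Wegel, F. Di Gennaro, G. So, and F. Yang. Hedging on the frontier: learning new tasks with few samples. arXiv:2605.30997, 2026.
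- Q. Zhang. Optimal scalarizations for sublinear hypervolume regret. *NeurIPS*, 2024. arXiv:2307.03288.

## A Linear Bandit Setup and Algorithm

We use the model of Zhang [2024]. The action set $\mathcal A$ is a compact subset of the unit ball of $\mathbb R^d$, and each row $\Theta_i$ of $\Theta\in\mathbb R^{k\times d}$ has norm at most one. Playing $a$ reveals $\Theta a$ plus independent 1-sub-Gaussian noise in each coordinate. A known set $\mathcal E\subseteq\mathcal A$ of $m=O(d)$ actions satisfies $\sum_{a\in\mathcal E}aa^\top\succeq I/2$. For simplicity, $T$ is a multiple of four.

Let $V=I+\sum aa^\top$, summed over the actions played so far, and let $\widehat\Theta_i$ be the corresponding ridge estimates. Define
$$\mathrm{UCB}_i(a)=\widehat\Theta_i^\top a+\rho\sqrt{a^\top V^{-1}a},\qquad \rho=1+\sqrt{2\ln(k/\delta)+d\ln(1+T)}.$$

**ExploreUCB** repeats the following steps $T/2$ times.

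1. Play the next action of $\mathcal E$ in cyclic order.
2. Draw a fresh $\lambda\sim\mu_q$ and play a maximizer of $s^{\rm HV}_\lambda(\mathrm{UCB}(a)-z)$.

## B Missing Proofs

We use the following notation in all proofs. Let $\phi$ be the standard normal density, and apply $\Phi$ to vectors coordinatewise. For a standard Gaussian vector $g\in\mathbb R^k$, the point $\Phi(g)$ is uniform in the cube. Write
$$g=w+\sigma\mathbf 1/\sqrt k,$$
where $w$ is standard Gaussian on $\mathbf 1^\perp$ and $\sigma$ is an independent standard normal variable.

We have $\mathbb P(|\sigma|\le\tau/2)=\Psi(\tau/\sqrt{2\pi})$. This is also the total variation distance between two Gaussians with identity covariance whose means are $\tau$ apart. Since $\Psi$ is increasing and concave with $\Psi(0)=0$, the value $\Psi(cu)$ lies between $\Psi(u)$ and $c\Psi(u)$. Also $\Psi(u)=\Theta(\min\{1,u\})$.

### B.1 Proofs of Geometric Properties

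**Proof of Lemma 3.** (a) Let $K_i$ be obtained from $K$ by resetting the $i$th coordinate of every point to $x_i$. Then $K_i\subseteq D\cap[x,\mathbf 1]$, so every ray through $K_i$ covers $x$. Moreover $N_q\le M$ on $K_i$.

The pyramid with base $K_i$ and apex $0$ has volume $x_i|K_i|/k$ and lies in $\{N_q\le M\}$. At each point $y$ of this pyramid, the index $i$ minimizes $y_i/x_i$. Different pyramids therefore overlap in null sets. By (1) and the AM–GM inequality,
$$p_D(x)\ge \frac{M^{-k}}k\sum_ix_i|K_i|\ge M^{-k}\Big(\prod_ix_i\Big)^{1/k}\Big(\prod_i|K_i|\Big)^{1/k}.$$
The Loomis–Whitney inequality [1949] states that the coordinate projections of a compact set satisfy $\prod_i|K_i|\ge|K|^{k-1}$. This proves (a).

(b) A covering ray enters the cap through some $F_i$, on which $N_q\ge N_q(x)$. So the part of the cone of covering rays with $N_q\le N_q(x)$ lies in the pyramids over the $F_i$. Their total volume is at most $\frac1k\sum_ix_i|F_i|\le\max_i|F_i|$. Apply (1) with $M=N_q(x)$. ∎

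We next put Lemma 3(a) in Gaussian coordinates. For every real $a$, Jensen's inequality gives
$$\Phi(a)=\tfrac12e^{-a^2/2}\,\mathbb Ee^{a|\sigma|}\ge\tfrac12e^{-a^2/2+a\sqrt{2/\pi}}\ge\tfrac12e^{-1/\pi}e^{-a^2}\ge\tfrac13e^{-a^2}.$$
Thus, if $x=\Phi(g)\in W_q(D,\epsilon)$ and $K,M$ are as in Lemma 3(a), then
$$|K|^{1/k}\le\epsilon\,M^{k/n}\,3^{1/n}\,e^{\|g\|^2/(kn)}. \tag{4}$$

**Lemma 10.** *Let $k\ge3$, $\ell\ge0$ and $\beta=\frac1{2k}+\frac1{kn}$. For every $w\in\mathbf 1^\perp$,*
$$\mathbb P\big(\Phi(g)\in W_\infty(D,\epsilon),\ |\sigma|\ge\ell\ \big|\ w\big)\le2\sqrt{3k}\;\epsilon\;e^{\beta\|w\|^2-\ell^2/6}.$$

**Proof.** Let $x(r)=\Phi(w+r\mathbf 1/\sqrt k)$ and
$$J=\{r:|r|\ge\ell,\ x(r)\in W_\infty(D,\epsilon)\}.$$
Let $\nu$ be the measure $e^{-r^2/(2k)}dr$. If $a<b$ belong to $J$, the box $K=[x(a),x(b)]$ lies in $D$. By Hölder's inequality,
$$|K|^{1/k}=\frac1{\sqrt k}\prod_i\Big(\int_a^b\phi\big(w_i+\tfrac r{\sqrt k}\big)dr\Big)^{1/k}\ge\frac1{\sqrt k}\int_a^b\prod_i\phi\big(w_i+\tfrac r{\sqrt k}\big)^{1/k}dr=\frac{e^{-\|w\|^2/(2k)}}{\sqrt{2\pi k}}\,\nu([a,b]).$$
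Set $H=\sqrt{6\pi k}\,\epsilon\,e^{\beta\|w\|^2}$ and $\psi(r)=e^{-nr^2/(2k)}$. Apply (4) at $x(a)$ with $M=1$. Since $n\ge2$,
$$\nu([a,b])\le He^{a^2/(kn)}=H\psi(a)^{-2/n^2}\le H\psi(a)^{-1/2}.$$

For $\theta>0$, let $a$ and $b$ approach the infimum and supremum of $J\cap\{\psi>\theta\}$ from within that set. This gives $\nu(J\cap\{\psi>\theta\})\le H\theta^{-1/2}$. On $J$ we have $\psi\le e^{-\ell^2/3}$, so
$$\sqrt{2\pi}\;\mathbb P(\sigma\in J)=\int_J\psi\,d\nu\le\int_0^{e^{-\ell^2/3}}H\theta^{-1/2}\,d\theta=2He^{-\ell^2/6}.\qquad∎$$

**Proof of Lemma 4(a).** By (2),
$$W_2(D,\epsilon)\subseteq W_\infty(D,2.07\epsilon). \tag{5}$$
Since $6\sqrt3<11$ and $2.07\cdot6\sqrt3<22$, it suffices to prove $|W_\infty(D,\epsilon)|\le6\sqrt{3k}\,\epsilon$.

For $k\ge3$, we have $\beta n=(k+1)/(2k)\le2/3$. Bernoulli's inequality gives
$$\mathbb Ee^{\beta\|w\|^2}=(1-2\beta)^{-n/2}\le(1-\beta n)^{-1}\le3.$$
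Averaging Lemma 10 with $\ell=0$ proves the claim.

For $k=2$, we show $|W_\infty(D,\epsilon)|\le4\epsilon$, and may assume $\epsilon\le1/4$. Suppose that $0<x_2\le x_1$ and $(x_1,x_2+4\epsilon x_1)\in D$. Every ray with slope in $[x_2/x_1,\,x_2/x_1+4\epsilon]$ then covers $x$. The slope $\lambda_2/\lambda_1$ has the nonincreasing density $\frac12\min\{1,r^{-2}\}$, so
$$p_D(x)\ge\int_1^{1+4\epsilon}\frac{dr}{2r^2}=\frac{2\epsilon}{1+4\epsilon}\ge\epsilon .$$
Hence the wet points below the diagonal occupy length at most $4\epsilon x_1$ on the vertical line at $x_1$. Their area is at most $2\epsilon$. The other half of the square is symmetric. ∎

**Typical points.** For the sharp constants, put $L=\ln k$. Let $\mathcal W$ be the set of $w\in\mathbf 1^\perp$ such that
$$\big|\|w\|-\sqrt k\big|\le L,\qquad\big|\|\Phi(w)\|-\sqrt{k/3}\big|\le L,\qquad\|w\|_\infty\le L .$$
By Chebyshev's inequality, $\|g\|-\sqrt k$ and $\|\Phi(g)\|-\sqrt{k/3}$ are bounded in probability. A union bound gives $\|g\|_\infty\le2\sqrt L$ with probability $1-o(1)$. Since $\|g-w\|=|\sigma|$ and $\Phi$ is 1-Lipschitz, $\mathbb P(w\in\mathcal W)=1-o(1)$.

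Call $g$ *typical* if $w\in\mathcal W$ and $|\sigma|\le L$. A typical $g$ has $\|g\|_\infty\le2L$. Stirling's formula gives $c_k^{1/k}=(1+o(1))\sqrt{\pi e/(2k)}$. Therefore, uniformly over $g'$ within distance $O(L^2)$ of a typical point,
$$\|g'\|^2=(1+o(1))k,\qquad N_2(\Phi(g'))=\kappa_2+o(1),\qquad N_\infty(\Phi(g'))\le\kappa_\infty. \tag{6}$$

**Proof of Lemma 4(b).** Write $W=W_q(D,\epsilon)$ and $u=\sqrt k\,\epsilon$. If $u>L$, then $\Psi(\kappa_qu/\sqrt e)=1-o(1)$ and the bound $|W|\le1$ suffices. Assume $u\le L$, and fix $\eta\in(0,1)$. The $o(1)$ terms below may depend on $\eta$.

*Step 1: atypical points are negligible.* The probability that $g$ is atypical is $o(1)$. Also, (5) and Lemma 10, used with $\ell=0$ and $\ell=L$, give
$$\mathbb P(\Phi(g)\in W,\ g\text{ atypical})\le O(u)\Big(\mathbb E\big[e^{\beta\|w\|^2}1_{w\notin\mathcal W}\big]+e^{-L^2/6}\Big).$$
For large $k$, we have $\mathbb Ee^{2\beta\|w\|^2}=(1-4\beta)^{-n/2}=O(1)$. By Cauchy–Schwarz, the right side is $o(1)u$. Together,
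$$\mathbb P(\Phi(g)\in W,\ g\text{ atypical})=o(1)\min\{1,u\}. \tag{7}$$

*Step 2: a random upward step takes typical wet points out of $D$.* Let $\xi_1,\dots,\xi_k$ be independent of each other and of $g$, with density $e^{-r}/(1-1/k)$ on $[0,L]$. Their mean is $\bar\xi=1-L/n$ and their second moment is at most $2$. By Chebyshev's inequality, with probability $1-o(1)$ the vector $\xi$ lies in
$$\Xi=\Big\{v\in[0,L]^k:\sum_iv_i\ge k-k^{3/4}\Big\}.$$
Set $h=(1+\eta)\kappa_q\sqrt{2\pi/e}\;\epsilon$. Then $\|h\xi\|\le hL\sqrt k=O(L^2)$.

Fix a typical $g$ with $\Phi(g)\in W$. By (6), the density of $\Phi(g+h\xi)$ on $\Phi(g+h\Xi)$ is
$$\prod_i\frac{e^{-\xi_i}}{(1-1/k)\,h\,\phi(g_i+h\xi_i)}\le\Big(\frac{(1+o(1))\sqrt{2\pi/e}}{h}\Big)^k=\Big(\frac{1+o(1)}{(1+\eta)\kappa_q\epsilon}\Big)^k.$$
The compact set $K=D\cap\Phi(g+h\Xi)$ lies in the cap of $\Phi(g)$. By (4) and (6), $|K|^{1/k}\le(1+o(1))\kappa_q\epsilon$. Hence, uniformly over such $g$,
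$$\mathbb P\big(\Phi(g+h\xi)\in D\mid g\big)\le\mathbb P(\xi\notin\Xi)+\Big(\frac{1+o(1)}{1+\eta}\Big)^k=o(1).$$
Since $D$ is a down-set and $\xi\ge0$, it follows that
$$\begin{aligned}(1-o(1))\,\mathbb P(\Phi(g)\in W,\ g\text{ typical})&\le\mathbb P(\Phi(g)\in D,\ \Phi(g+h\xi)\notin D)\\&=\mathbb P(\Phi(g)\in D)-\mathbb P(\Phi(g+h\xi)\in D)\\&\le d_{\rm TV}(g,\,g+h\xi).\end{aligned} \tag{8}$$

*Step 3: only the mean of the step matters.* Let $\zeta=\xi-\bar\xi\mathbf 1$. By the triangle inequality and $\bar\xi\le1$,
$$d_{\rm TV}(g,g+h\xi)\le\Psi\big(h\sqrt{k/(2\pi)}\big)+d_{\rm TV}(g,g+h\zeta).$$
The first term is at most $(1+\eta)\Psi(\kappa_qu/\sqrt e)$.

For the second term we use the standard second-moment calculation for Gaussian mixtures [Ingster and Suslina, 2003]. The likelihood ratio of $g+h\zeta$ with respect to $g$ is $x\mapsto\mathbb E_\zeta e^{h\langle\zeta,x\rangle-h^2\|\zeta\|^2/2}$. With $\zeta'$ an independent copy of $\zeta$, its second moment is
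$$\mathbb Ee^{h^2\langle\zeta,\zeta'\rangle}=\big(\mathbb Ee^{h^2\zeta_1\zeta_1'}\big)^k\le(1+4h^4)^k .$$
Here we used $\mathbb E\zeta_1=0$, $\mathbb E\zeta_1^2\le2$, and $e^r\le1+r+r^2$ for $|r|\le1$. The last inequality applies because $h^2L^2=o(1)$. Since $kh^4=o(1)$, Cauchy–Schwarz gives
$$d_{\rm TV}(g,g+h\zeta)\le\tfrac12\sqrt{(1+4h^4)^k-1}=O(u^2/\sqrt k)=o(1)\min\{1,u\}.$$

With (7) and (8), we obtain $|W|\le(1+\eta+o(1))\Psi(\kappa_qu/\sqrt e)$. Since $\eta$ is arbitrary, the lemma follows. ∎

### B.2 Proofs of Regret Upper Bounds

**Proof of Theorem 5(a) and (b).** Let $X$ be a standard exponential variable. By independence and Fubini's theorem,
$$\mathbb ER_T=\int_D(1-p_D(x))^Tdx\le\int_De^{-Tp_D(x)}dx=\mathbb E\,\big|W_q\big(D,(X/T)^{1/n}\big)\big|.$$
Now apply Lemma 4. Both of its bounds are increasing and concave in $\epsilon$, and $\mathbb EX^{1/n}\le1$. Jensen's inequality gives both claims. ∎

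For the tail bound, we show that the expected progress remains large even when the gain of each step is capped.

**Lemma 11.** *Let $A=C_q\sqrt k$, let $U\subseteq D$ be measurable, and let $\Delta(\lambda)=|U\cap[0,y_D(\lambda)]|$. For $\epsilon>0$ and $b=\Lambda_q\epsilon^n$,*
$$\mathbb E_{\lambda\sim\mu_q}\min\{\Delta/b,1\}\ge\frac{|U|-A\epsilon}{2\Lambda_q}.$$

**Proof.** The set $D'=\{y\in D:|U\cap[0,y]|\le b\}$ is a down-set. The cone $\{\lambda:\Delta(\lambda)>b\}$ contains $D\setminus D'$. By (2), the expectation is at least $|D\setminus D'|/\Lambda_q$.

We also have $\min\{\Delta,b\}\ge|U\cap[0,y_{D'}(\lambda)]|$. Lemma 4(a), applied to $D'$, shows that the expectation is at least
$$\frac1b\int_{U\cap D'}p_{D'}(x)\,dx\ge\frac{|U\cap D'|-A\epsilon}{\Lambda_q}.$$
Average the two bounds and use $|D\setminus D'|+|U\cap D'|\ge|U|$. ∎

**Proof of Theorem 5(c).** Let $r$ be the claimed bound, so that $r\ge64AT^{-1/n}$. For integers $j\ge0$, put $r_j=2^jr$ and $b_j=\Lambda_q(r_j/(2A))^n$. Say that step $t$ has *level* $j$ if $R_{t-1}\in(r_j,2r_j]$, and in that case set
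$$Z_t=2^{-j}\min\{(R_{t-1}-R_t)/b_j,\,1\}.$$
If $R_{t-1}\le r$, set $Z_t=0$.

At a step of level $j$, apply Lemma 11 to the uncovered set with $\epsilon=r_j/(2A)$. The conditional mean of $Z_t$ given the past is at least $r/(4\Lambda_q)$. Since $e^{-a}\le1-a/2$ on $[0,1]$ and $R_t$ is nonincreasing, successive conditioning gives
$$\mathbb E\Big[1_{R_T>r}\;e^{-\sum_{t\le T}Z_t}\Big]\le e^{-rT/(8\Lambda_q)}.$$

The steps of level $j$, apart from the last one, reduce $R_t$ by at most $r_j$ in total. So on every sample path,
$$\sum_{t\le T}Z_t\le\sum_{j\ge0}2^{-j}\Big(\frac{r_j}{b_j}+1\Big)\le\frac{2r}{\Lambda_q}\Big(\frac{2A}r\Big)^n+2\le\frac{rT}{16\Lambda_q}+2 .$$
Hence $\mathbb P(R_T>r)\le e^{2-rT/(16\Lambda_q)}\le\delta$. ∎

### B.3 Proofs of Lower Bounds

For $\tau>0$, let $\mathcal Y_\tau$ be the closure of the surface $\{\Phi(g):\sigma=\tau/2\}$, and let $D_\tau$ be the down-set it generates. An unbounded sequence with fixed coordinate sum has a coordinate tending to $-\infty$ along a subsequence. So every point added by the closure has a zero coordinate and dominates no volume. In particular, the positive points of $D_\tau$ are exactly the points $\Phi(g)$ with $\sigma\le\tau/2$.

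**Proof of Theorem 6(a) and (b).** Let $a\in[0,1]$ and $0<\epsilon\le T^{-1/n}$. Put $u=\sqrt k\,\epsilon$ and $\tau=\sqrt{2\pi}\,e^{a/2-1}u$. The set
$$S=\{g:|\sigma|\le\tau/2,\ \|w\|^2\ge ak\}$$
satisfies $\Phi(S)\subseteq D_\tau$. Its Gaussian measure is $\mathbb P(\|w\|^2\ge ak)\,\Psi(e^{a/2-1}u)$.

Suppose a surface point $\Phi(g')$ dominates $\Phi(g)$ with $g\in S$. Then $g'-g$ lies in the simplex $\{v\ge0:\sum_iv_i\le\sqrt k\,\tau\}$. The Gaussian density on $S$ is at most $(2\pi e^a)^{-k/2}$. Since $k!\ge\sqrt{2\pi k}(k/e)^k$, any $T$ points of $\mathcal Y_\tau$ dominate a part of $\Phi(S)$ of volume at most
$$T\,\frac{(\sqrt k\,\tau)^k}{k!\,(2\pi e^a)^{k/2}}\le\frac{T\epsilon^k}{\sqrt{2\pi k}}\le\frac u{\sqrt{2\pi}\,k}.$$
Consequently, for every $0<u\le\sqrt k\,T^{-1/n}$,
$$\mathcal R^\star(k,T)\ge\mathbb P(\|w\|^2\ge ak)\,\Psi(e^{a/2-1}u)-\frac u{\sqrt{2\pi}\,k}. \tag{9}$$

For (a), take $a=0$ and $u=\min\{1,\sqrt k\,T^{-1/n}\}$. Since $\Psi(x)\ge x-\pi x^3/12$, the right side of (9) is at least $0.35u-0.2u\ge u/7$.

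For (b), take $a=1-k^{-1/4}$ and $u=\sqrt k\,T^{-1/n}$. By Chebyshev's inequality, the first term in (9) is $(1-o(1))\Psi(u/\sqrt e)$. Since $u\le\sqrt k$, the subtracted term is at most $\min\{1,u\}/\sqrt k$, which is $o(1)\Psi(u/\sqrt e)$. ∎

**Proof of Theorem 6(c).** Fix $\eta\in(0,1)$ and put
$$\epsilon=\min\{T^{-1/n},L/\sqrt k\},\qquad \tau=(1-\eta)\kappa_2\sqrt{2\pi k/e}\;\epsilon .$$
Since $\kappa_2\sqrt{2\pi/e}=\pi/\sqrt3<2$, we have $\tau/2\le L$.

Use the frontier $\mathcal Y_\tau$, and write $D=D_\tau$. For every $\lambda>0$, the point $y_D(\lambda)$ lies on the surface, and no other point of $\mathcal Y_\tau$ dominates it. It is therefore the unique maximizer of $s^{\rm HV}_\lambda$, and the regret equals $R_T$.

Let $x=\Phi(g)$ with $w\in\mathcal W$ and $|\sigma|\le\tau/2$, so that $g$ is typical. Every point of the face $F_i$ in Lemma 3(b) has the form $\Phi(g+v)$, where $v\ge0$, $v_i=0$ and $\sum_jv_j\le\sqrt k\,\tau$. For these $v$,
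$$\sum_{j\ne i}(g_j+v_j)^2\ge\|g\|^2-\|g\|_\infty^2-2\|g\|_\infty\sqrt k\,\tau\ge(1-o(1))k.$$
It follows that
$$|F_i|\le\frac{(\sqrt k\,\tau)^n}{n!}\Big(\frac{1+o(1)}{\sqrt{2\pi e}}\Big)^n\le\big((1+o(1))(1-\eta)\kappa_2\epsilon\big)^n .$$
By Lemma 3(b) and (6), $Tp_D(x)\le((1+o(1))(1-\eta))^n=o(1)$. Each such $x$ thus stays uncovered with probability $1-o(1)$. As $w$ and $\sigma$ are independent,
$$\mathbb ER_T\ge(1-o(1))\,\mathbb P(w\in\mathcal W)\,\Psi(\tau/\sqrt{2\pi})\ge(1-\eta-o(1))\,\Psi\big(\sqrt{\pi k/6}\;\epsilon\big).$$
Either $\epsilon=T^{-1/n}$, or the last factor is $\Psi(\sqrt{\pi/6}\,L)=1-o(1)$. Since $\eta$ is arbitrary, the claim follows in both cases. ∎

**Proof of Theorem 8.** Put $\gamma=(\ln T)/n^2$ and
$$f(v)=e^{-\gamma\sum_jv_j},\qquad\mathcal Y=\{(v,f(v)):v\in[0,1]^n\}.$$
Let $h=c\,(\gamma^{n-1}/T)^{1/n}$, where $c>0$ will depend only on $k$. For large $T$, we have $\gamma\ge4$, and $f(v)\ge T^{-1/(2n)}\ge2h$ on $[\frac14,\frac12]^n$.

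Consider $x=(v,a)$ with $v\in[\frac14,\frac12]^n$ and $f(v)-h\le a\le f(v)$. These points are dominated by $\mathcal Y$ and have total volume $4^{-n}h$. If $y=(v',f(v'))\ge x$, then $v'\ge v$ and
$$\gamma\sum_j(v_j'-v_j)\le-\ln(1-h/f(v))\le2h/f(v)\le1 .$$
So $v'$ lies in a simplex $\Sigma\subseteq[v,\frac34\mathbf 1]$ of volume at most $(2h/(\gamma f(v)))^n$.

If this $y$ maximizes $s^{\rm CS}_\lambda$, all the products $\lambda_iy_i$ are equal. Otherwise we could slightly lower a coordinate whose product is not minimal and raise all the others, while staying on the surface. Hence
$$(\lambda_j/\lambda_k)_{j\le n}\in Q(\Sigma),\qquad\text{where } Q(v')=(f(v')/v_j')_{j\le n}.$$
Under $\mu_2$, the vector of ratios has density proportional to $(1+\|r\|^2)^{-k/2}$, so its density is $O_k(1)$. On $\Sigma$, the Jacobian determinant of $Q$ has absolute value
$$\frac{f(v')^n\,(1+\gamma\sum_jv_j')}{\prod_j(v_j')^2}=O_k(\gamma f(v)^n).$$
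One maximizer therefore dominates $x$ with probability $O_k(\gamma^{1-n}h^n)=O_k(c^n/T)$. Choose $c$ so that this is at most $1/(2T)$. By a union bound, $x$ stays undominated with probability at least $1/2$. The expected regret is at least $4^{-n}h/2$, as required. ∎

### B.4 Proofs for Linear Bandits

**Proof of Theorem 9.** Theorem 2 of Abbasi-Yadkori et al. [2011] states that, for each $i$, with probability at least $1-\delta/k$ and at all times,
$$\|V^{1/2}(\widehat\Theta_i-\Theta_i)\|\le1+\sqrt{2\ln(k/\delta)+\ln\det V}.$$
The right side is at most $\rho$. In the last $T/4$ iterations, the exploration steps ensure
$$V\succeq\big(1+\tfrac12\lfloor T/(4m)\rfloor\big)I\succeq\frac T{8m}I.$$
Put $y(a)=(\Theta a-z)_+/B$, $\tilde y(a)=(\mathrm{UCB}(a)-z)_+/B$ and $\alpha=2\rho B^{-1}\sqrt{8m/T}$. With probability at least $1-\delta$, in all these iterations and for all $a\in\mathcal A$,
$$y(a)\le\tilde y(a)\le y(a)+\alpha\mathbf 1.$$

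Let $D$ be the down-set generated by $y(\mathcal A)$. On this event, the action $a$ chosen for a weight $\lambda$ satisfies $s^{\rm HV}_\lambda(\tilde y(a))\ge\max_{a'}s^{\rm HV}_\lambda(y(a'))$. Thus
$$y(a)+\alpha\mathbf 1\ge\tilde y(a)\ge y_D(\lambda).$$
Let $E$ be the union of the boxes $[0,y_D(\lambda)]$ over the last $T/4$ weights. The played actions dominate the set $\{x-\alpha\mathbf 1:x\in E,\ x\ge\alpha\mathbf 1\}$, whose volume is at least $|E|-k\alpha$. In the original units, the regret is therefore at most $B^k(|D\setminus E|+k\alpha)$.

The set $D$ is deterministic and the weights are independent. So Theorem 5(c), with $T/4$ samples, bounds $|D\setminus E|$ with probability at least $1-\delta$. A union bound and $m=O(d)$ finish the proof. ∎
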